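\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}

\title{An Exact Tail--Growth Criterion for Adaptive Multi-Gradient Descent on Nested Sample-Average Approximations}
\author{Claude}
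\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, and Chen proposed an adaptive projected multi-gradient method for a fixed sample-average approximation (SAA) of a stochastic multi-objective problem, and suggested letting the sample grow during the run.
We determine when this extension works for smooth objectives on a compact convex set with nested i.i.d.\ samples.
For each integrable law of the data envelope $Z$ and each deterministic schedule $N_k\uparrow\infty$, we give an explicit series.
It converges if and only if, on every problem with that envelope law, all accumulation points are almost surely Pareto stationary for the population problem.
When it diverges, the method fails for every summable Tikhonov sequence on a three-variable problem with two quadratic population objectives: from any starting point outside one line segment, the iterates almost surely cycle forever through nonstationary points.
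It follows that integrability suffices for geometric sample growth, but for no deterministic schedule with $N_{k+1}/N_k\to1$.
A finite $Z\log\log Z$ moment suffices for every schedule, including adaptive ones, and no moment of lower order suffices for polynomial growth.
\end{abstract}

\section{Introduction}

When several expected costs must be balanced using data, the data often keep arriving while the optimizer runs.
It is natural to add each new observation to the sample averages and continue from the current point.
The gradient error then vanishes uniformly, and one might expect the guarantees for a fixed sample to carry over.
We show that this depends on both the tail of the data and the growth of the sample, and we identify the dependence exactly.

Let $\X\subseteq\mathbb R^n$ be nonempty, compact, and convex. The population problem is
\begin{equation}\label{pb:pop}
\min_{\z\in\X}\ \big(F_1(\z),\ldots,F_m(\z)\big)^\top,
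\qquad F_i(\z):=\E[f_i(\z,\xi)].
\end{equation}
Given i.i.d.\ copies $\xi_1,\xi_2,\ldots$ of $\xi$, its SAA objectives are $F_i^N(\z):=N^{-1}\sum_{j=1}^Nf_i(\z,\xi_j)$.
We describe the data by a probability law $\nu$ on $[1,\infty)$, which is always assumed to have a finite mean.

\begin{assumption}\label{ass}
The following hold for every $i\in[m]:=\{1,\ldots,m\}$.
\begin{enumerate}[(i)]
\item The function $f_i$ is measurable in $\xi$ and, almost surely, continuously differentiable in $\z$ near $\X$.
\item There are a constant $C_0$ and a measurable envelope $Z=Z(\xi)$ with law $\nu$, both independent of $i$, such that almost surely, for all $\z,\z'\in\X$,
\[
|f_i(\z,\xi)|\le C_0Z,\quad
\|\nabla f_i(\z,\xi)\|\le C_0Z,\quad
\|\nabla f_i(\z,\xi)-\nabla f_i(\z',\xi)\|\le C_0Z\|\z-\z'\|.
\]
\end{enumerate}
\end{assumption}

On a compact set, the standing hypotheses of Li, Wang, and Chen \cite{LWC} say precisely that Assumption~\ref{ass} holds for some $\nu$.
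Their method, SAA-RMGDA, takes a projected and Tikhonov-regularized version of the common descent step of Fliege and Svaiter \cite{FS}.
After a step $\p_k$, it replaces the inverse stepsize $\sigma_k$ by $\sigma_k(1+\|\p_k\|^2)$, as in the single-objective methods \cite{WWB,GJT}.
They prove that, for fixed $N$, all accumulation points are Pareto stationary for the SAA problem.
They also prove that outputs with vanishing SAA residuals are consistent as $N\to\infty$.
Increasing or adaptive sample sizes are proposed in their conclusion as future work.
We study the direct version of this proposal, in which iteration $k$ uses $\xi_1,\ldots,\xi_{N_k}$.

For one objective, descent on increasingly accurate sample averages is classical; see Shapiro and Wardi \cite{SW} and, for sampling rates, Pasupathy et al.\ \cite{PGGH}.
If the stationary values of the objective contain no interval, a standard Lyapunov argument \cite{Benaim,DDKL} tolerates any vanishing gradient error.
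Kong's recent mini-batch example \cite{Kong} has nonconvergent iterates, but its accumulation points are still critical.

For several objectives, a noisy multi-gradient is biased, and its mean can even be an ascent direction \cite{Zhou}.
Growing batches \cite{LV,CFYC,Chen} and adaptive batches \cite{Yang} reduce this bias.
In particular, for independently drawn batches of sizes $N_k$ with bounded variance and a small constant stepsize, Chen \cite{Chen} bounds the average expected squared residual over $K$ iterations by
\[
\mathcal O\Big(\frac1K+\frac1K\sum_{k<K}\frac1{N_k}\Big).
\]
Such estimates use second moments, and they control every accumulation point only when the error series converges, which excludes $N_k=k+1$.
They do not decide what happens for nested samples under Assumption~\ref{ass}.

Our answer involves the tail of the envelope and the number of iterations spent on each doubling of the sample,
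\[
\tau(r):=\PP(Z\ge r),\qquad
T_\ell:=\#\{k:\ 2^\ell\le N_k<2^{\ell+1}\}.
\]
We define
\begin{equation}\label{eq:J}
J(\nu,T):=\sum_{\ell\ge1}J_\ell,\qquad
J_\ell:=\E\Big[\min\Big\{Z,\frac{T_\ell Z^2}{2^\ell}\Big\}\,
\one\big\{Z\le2^\ell,\ \tau(Z)\le2^{-\ell}\big\}\Big].
\end{equation}
Under Assumption~\ref{ass}, our contributions are the following.
\begin{itemize}
\item If $J<\infty$, then almost surely the population residual tends to zero and every accumulation point is Pareto stationary (Theorem~\ref{thm:suff}).
This requires neither a finite variance nor summability of the Tikhonov parameters.

\item If the schedule is deterministic and $J=\infty$, the conclusion fails on an explicit problem with two quadratic population objectives on a box in $\mathbb R^3$ (Theorem~\ref{thm:nec}).
The failure has probability one for every $\sigma_0$, every summable Tikhonov sequence, and every starting point outside a line segment.
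Only the noise law in this problem depends on $\nu$.

\item We deduce sharp moment conditions (Corollary~\ref{cor:moment}).
Integrability suffices for geometric growth and for no deterministic schedule with $N_{k+1}/N_k\to1$.
The condition $\E[Z\log\log(Z+2)]<\infty$ suffices for all deterministic and adaptive schedules, and its order is optimal for polynomial growth.

\item For polynomial population objectives on a polytope, the failure cannot occur with one objective, or with Tikhonov parameters bounded away from zero (Proposition~\ref{prop:sard}).
\end{itemize}

Two ingredients have older origins.
Truncation at a quantile comes from work on the strong law.
Li, Qi, and Rosalsky \cite{LQR} use it to characterize the almost sure convergence of $\sum_N|S_N|/N^2$ for a random walk $S_N$, and their quantile condition has the same form as \eqref{eq:J} with $T_\ell=\infty$.
The cycle in our example is a relaxation oscillation in the sense of van der Pol \cite{vdP}.
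Cycles in multi-objective landscapes also appear as an obstruction in Morse theory for two functions \cite{Wan}.
We use no theorem from these three works.

Section~\ref{sec:prelim} collects notation and probabilistic tools, and Section~\ref{sec:alg} states the algorithm.
Section~\ref{sec:conv} proves sufficiency of the criterion, and Section~\ref{sec:ex} proves necessity.
Section~\ref{sec:sharp} derives the moment conditions and examines the remaining hypotheses.

\section{Preliminaries}\label{sec:prelim}

This section fixes the stationarity measure and records the facts about sampling that we need.

\subsection{Notation and stationarity}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\X$, and $\mathcal N_\X$ for the normal cone.
The unit simplex is $\Delta_m$, with center $\bar\lambda:=(1/m,\ldots,1/m)^\top$.
We set $Z_j:=Z(\xi_j)$, $\cF_N:=\sigma(\xi_1,\ldots,\xi_N)$, and $\E[Y;A]:=\E[Y\one_A]$.
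The averages of $f_i$, $F_i$, and $F_i^N$ over $i\in[m]$ are $\bar f$, $\bar F$, and $\bar F^N$.

Let $G(\z)$ and $G^N(\z)$ have columns $\nabla F_i(\z)=\E[\nabla f_i(\z,\xi)]$ and $\nabla F_i^N(\z)$, respectively.
As in \cite{LWC}, the population residual is
\[
\Theta_\X(\z):=\dist\big(0,\ G(\z)\Delta_m+\mathcal N_\X(\z)\big),
\]
and $\z$ is \emph{Pareto stationary} if $\Theta_\X(\z)=0$.
The residual is lower semicontinuous, because $G$ is continuous and $\mathcal N_\X$ has a closed graph.

\subsection{Rare values of the envelope}

For $\ell\ge0$, define
\[
\cR_\ell:=\{r\ge1:\tau(r)\le2^{-\ell}\},\qquad
v_\ell:=\big(2^{-\ell}\,\E[Z^2;Z\notin\cR_\ell]\big)^{1/2}.
\]
The sets $\cR_\ell$ decrease from $\cR_0=[1,\infty)$, and we call their elements \emph{rare at level $\ell$}.
The number $v_\ell$ measures the fluctuation of a mean of $2^\ell$ samples after the rare ones are removed.

\begin{lemma}\label{lem:tail}
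We have $\nu(\cR_\ell)\le2^{-\ell}$ and $\sum_{\ell\ge1}v_\ell<\infty$.
\end{lemma}

\begin{proof}
Let $q_\ell:=\inf\cR_\ell$.
The set $\cR_\ell$ is $[q_\ell,\infty)$ or $(q_\ell,\infty)$.
Its measure is $\tau(q_\ell)$ or $\lim_{r\downarrow q_\ell}\tau(r)$, respectively, and is at most $2^{-\ell}$ in either case.
For $\ell\ge1$ and $r<q_\ell$ we have $\tau(r)>2^{-\ell}$, so
\[
\sum_{\ell\ge1}2^{-\ell}q_\ell
\le\int_0^\infty\sum_{\ell\ge1}2^{-\ell}\one\{2^{-\ell}<\tau(r)\}\,dr
\le2\E Z.
\]
The set $\cR_{j-1}\setminus\cR_j$ lies in $[1,q_j]$ and has measure at most $2^{1-j}$. Hence
\[
v_\ell\le\Big(2^{-\ell}\sum_{j=1}^\ell2^{1-j}q_j^2\Big)^{1/2}
\le\sqrt2\sum_{j=1}^\ell2^{-(\ell-j)/2}\,2^{-j}q_j,
\]
which is summable in $\ell$.
\end{proof}

\subsection{Probabilistic tools}

Suppose $\phi(\cdot,\xi)$ is bounded by $Y(\xi)$ in absolute value and is $Y(\xi)$-Lipschitz on $\X$.
The bracketing maximal inequality \cite[Example~19.7 and Corollary~19.35]{vdV} gives
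\begin{equation}\label{eq:max}
\E\Big\|\sum_{j=1}^N\big(\phi(\cdot,\xi_j)-\E\phi(\cdot,\xi)\big)\Big\|_\infty
\le C_\X\sqrt{N\,\E Y^2},
\end{equation}
where $C_\X$ depends only on $\X$.

We also use Kolmogorov's maximal inequality, the Hewitt--Savage zero--one law, and the following conditional Borel--Cantelli lemma.
If $Y_j\in[0,1]$ is adapted to a filtration $\{\mathcal G_j\}$, then $\sum_jY_j=\infty$ almost surely on the event $\sum_j\E[Y_j\mid\mathcal G_{j-1}]=\infty$.
This holds because a martingale with bounded increments almost surely does not tend to $-\infty$; see \cite[Sections~2.5 and~4.3]{Durrett} for these facts.

\section{The Algorithm with Growing Samples}\label{sec:alg}

A \emph{schedule} is a nondecreasing sequence of positive integers $N_k\to\infty$.
It may be deterministic or \emph{adaptive}, meaning that each $N_k$ is a finite stopping time for $\{\cF_N\}$.
An adaptive rule may thus consult all samples drawn so far when deciding whether to draw another.
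Algorithm~\ref{alg} is the method of \cite{LWC} with $N$ replaced by $N_k$.

\begin{algorithm}[ht]
\caption{SAA-RMGDA with nested samples}\label{alg}
\begin{algorithmic}
\REQUIRE $\z_0\in\X$, $\sigma_0>0$, positive Tikhonov parameters $\{\rho_k\}$, and a schedule $\{N_k\}$.
\FOR{$k=0,1,2,\ldots$}
\STATE With $H_k:=G^{N_k}(\z_k)$, compute
\[
\p_k:=\mathop{\rm arg\,min}_{\p\in\X-\z_k}\Big\{\frac{\sigma_k}2\|\p\|^2
+\max_{\lambda\in\Delta_m}\Big[\langle H_k\lambda,\p\rangle-\frac{\rho_k}{2\sigma_k}\Big(\|\lambda\|^2-\frac1m\Big)\Big]\Big\}.
\]
\STATE Set $\z_{k+1}:=\z_k+\p_k$ and $\sigma_{k+1}:=\sigma_k+\sigma_k\|\p_k\|^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\lambda_k$ be the unique inner maximizer at $\p_k$.
The optimality condition for $\p_k$ is \cite[Section~3.1]{LWC}
\begin{equation}\label{eq:cert}
-H_k\lambda_k-\sigma_k\p_k\in\mathcal N_\X(\z_{k+1}),
\quad\text{that is,}\quad
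\z_{k+1}=\Proj_\X\big(\z_k-H_k\lambda_k/\sigma_k\big).
\end{equation}
Define
\[
B:=C_0\sup_{N\ge1}\frac1N\sum_{j=1}^NZ_j,\qquad
\delta_k:=\max_{i\in[m]}\sup_{\z\in\X}\|\nabla F_i^{N_k}(\z)-\nabla F_i(\z)\|.
\]
By the strong law, almost surely $B$ is finite and bounds the norms and Lipschitz constants of all $\nabla F_i^N$ and $\nabla F_i$.
The strong law on a countable dense subset of $\X$ then gives $\delta_k\to0$ almost surely.
We work on this event from now on.

\begin{lemma}\label{lem:basic}
For every $k\ge0$,
\begin{align}
\nabla\bar F^{N_k}(\z_k)^\top\p_k&\le-\sigma_k\|\p_k\|^2-\frac{\rho_k}{\sigma_k}\|\lambda_k-\bar\lambda\|^2,\label{eq:descent}\\
\Theta_\X(\z_{k+1})&\le(\sigma_k+B)\|\p_k\|+\delta_k.\label{eq:res}
\end{align}
Moreover, $\sigma_k\|\p_k\|\le B$, $\sum_k1/\sigma_k=\infty$, and $\p_k\to0$.
If $\{\sigma_k\}$ is bounded, then $\sum_k\|\p_k\|^2<\infty$.
\end{lemma}

\begin{proof}
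Testing \eqref{eq:cert} at $\z_k$ gives $\langle H_k\lambda_k,\p_k\rangle\le-\sigma_k\|\p_k\|^2$, and therefore $\sigma_k\|\p_k\|\le B$.
Optimality of $\lambda_k$ gives
\[
\big\langle H_k^\top\p_k-(\rho_k/\sigma_k)\lambda_k,\ \bar\lambda-\lambda_k\big\rangle\le0.
\]
Since $\langle\lambda_k,\bar\lambda-\lambda_k\rangle=-\|\lambda_k-\bar\lambda\|^2$, adding the two inequalities proves \eqref{eq:descent}.
To get \eqref{eq:res}, use $\lambda_k$ and the normal vector from \eqref{eq:cert} in the definition of $\Theta_\X(\z_{k+1})$.

Next, $\sigma_{k+1}-\sigma_k\le B^2/\sigma_0$, so $\sum_k1/\sigma_k=\infty$.
Finally, $\sigma_0\sum_{j<k}\|\p_j\|^2\le\sigma_k$.
This proves the last assertion and gives $\p_k\to0$ when $\{\sigma_k\}$ is bounded.
Otherwise $\|\p_k\|\le B/\sigma_k\to0$.
\end{proof}

It will be useful to index the run by sample size. Set
\[
k(N):=\#\{k\ge0:N_k\le N\},\qquad \zeta_N:=\z_{k(N)}.
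\]
The iterations that use exactly $N$ samples, if there are any, lead from $\zeta_{N-1}$ to $\zeta_N$.
The point $\zeta_N$ is $\cF_N$-measurable, also for adaptive schedules.

\section{Convergence Analysis}\label{sec:conv}

We now show that $J<\infty$ keeps $\sigma_k$ bounded.
The proof separates three kinds of observations.
Those that are not rare are controlled by a martingale.
A large rare observation is charged once per doubling, as a change in the objective.
A small rare observation is charged at every iteration, as a squared gradient error.
The last two charges are the two entries of the minimum in \eqref{eq:J}.

In this section, $T_\ell\in\{0,1,\ldots,\infty\}$ may be any deterministic upper bound on the number of $k$ with $N_k\in I_\ell:=\{2^\ell,\ldots,2^{\ell+1}-1\}$.
We use the convention $\infty\cdot0=0$. Put
\[
\cB_\ell:=\{r\in\cR_\ell:\ r\le2^\ell,\ T_\ell r\le2^\ell\},\qquad
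\cA_\ell:=\cR_\ell\setminus\cB_\ell,
\]
so that
\begin{equation}\label{eq:Jsplit}
J_\ell=\E[Z;Z\in\cA_\ell,\,Z\le2^\ell]+T_\ell2^{-\ell}\,\E[Z^2;Z\in\cB_\ell].
\end{equation}
For $N\in I_\ell$, we remove the small rare observations and define
\[
\Phi_N:=\frac1N\sum_{j=1}^N\bar f(\cdot,\xi_j)\one\{Z_j\notin\cB_\ell\}.
\]
For any family $U=(U_N)_{N\in I_\ell}$ of functions on $\X$, its total decrease at level $\ell$ is
\[
W_\ell(U):=\sum_{k:N_k\in I_\ell}\big[U_{N_k}(\z_k)-U_{N_k}(\z_{k+1})\big]
=\sum_{N\in I_\ell}\big[U_N(\zeta_{N-1})-U_N(\zeta_N)\big].
\]

\begin{lemma}\label{lem:work}
If $J(\nu,T)<\infty$, the partial sums of $\sum_{\ell\ge1}W_\ell(\Phi)$ are almost surely bounded.
\end{lemma}

\begin{proof}
For $N\in I_\ell$, write $\Phi_N=\mu_\ell+M_{\ell,N}/N+P_{\ell,N}/N$, where $\mu_\ell:=\E[\bar f(\cdot,\xi);Z\notin\cR_\ell]$ and
\[
M_{\ell,N}:=\sum_{j=1}^N\big(\bar f(\cdot,\xi_j)\one\{Z_j\notin\cR_\ell\}-\mu_\ell\big),\qquad
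P_{\ell,N}:=\sum_{j=1}^N\bar f(\cdot,\xi_j)\one\{Z_j\in\cA_\ell\}.
\]
We treat the three parts separately.

The first part contributes $\mu_\ell(\zeta_{2^\ell-1})-\mu_\ell(\zeta_{2^{\ell+1}-1})$ to $W_\ell$.
The sets $\cR_\ell\setminus\cR_{\ell+1}$ are disjoint.
Hence the partial sums of these contributions are bounded in absolute value by
\[
2\sup_\ell\|\mu_\ell\|_\infty+\sum_\ell\|\mu_{\ell+1}-\mu_\ell\|_\infty\le3C_0\E Z.
\]

The other two parts have the form $U_N=V_N/N$.
With $a=2^\ell$ and $b=2^{\ell+1}-1$, summation by parts gives
\[
W_\ell(U)=U_a(\zeta_{a-1})-U_b(\zeta_b)+\sum_{N=a}^{b-1}(U_{N+1}-U_N)(\zeta_N).
\]
It follows that
\begin{equation}\label{eq:parts}
|W_\ell(U)|\le\frac{\|V_a\|_\infty}a+\frac{\|V_b\|_\infty}b
+\sum_{N=a}^{b-1}\frac{\|V_N\|_\infty}{N(N+1)}
+\Big|\sum_{N=a}^{b-1}\frac{(V_{N+1}-V_N)(\zeta_N)}{N+1}\Big|.
\end{equation}

Take $V_N=M_{\ell,N}$.
By \eqref{eq:max}, $\E\|V_N\|_\infty\le\sqrt2C_\X C_02^\ell v_\ell$, so each of the first three terms of \eqref{eq:parts} has mean at most $\sqrt2C_\X C_0v_\ell$.
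Since $\zeta_N$ is $\cF_N$-measurable, the last sum consists of martingale differences.
There are fewer than $2^\ell$ of them, and each has second moment at most $C_0^22^{-\ell}v_\ell^2$.
The last term therefore has mean at most $C_0v_\ell$.
By Lemma~\ref{lem:tail}, this part is almost surely absolutely summable over $\ell$.

Take $V_N=P_{\ell,N}$. Each of the four terms of \eqref{eq:parts} is at most
\begin{equation}\label{eq:large}
C_02^{-\ell}\sum_{j<2^{\ell+1}}Z_j\one\{Z_j\in\cA_\ell\}.
\end{equation}
Because $\E Z<\infty$, we have $\sum_\ell2^{\ell+1}\PP(Z>2^\ell)<\infty$.
Thus almost surely, for all large $\ell$, inserting the factor $\one\{Z_j\le2^\ell\}$ does not change \eqref{eq:large}.
With this factor, its mean is at most $2C_0J_\ell$ by \eqref{eq:Jsplit}.
This part is also almost surely absolutely summable.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass} hold.
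Consider a deterministic or adaptive schedule that almost surely has at most $T_\ell$ terms in each $I_\ell$, and suppose that $J(\nu,T)<\infty$.
Then, for any $\z_0\in\X$, $\sigma_0>0$, and positive sequence $\{\rho_k\}$, almost surely $\{\sigma_k\}$ is bounded, $\Theta_\X(\z_k)\to0$, and every accumulation point of $\{\z_k\}$ is Pareto stationary for problem~\eqref{pb:pop}.
\end{theorem}

\begin{proof}
For $N\in I_\ell$, the gradient of $\Phi_N$ is $B$-Lipschitz and differs from that of $\bar F^N$ by at most
\[
\beta_\ell:=C_02^{-\ell}\sum_{j<2^{\ell+1}}Z_j\one\{Z_j\in\cB_\ell\}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:tail} give $(\E[Z;Z\in\cB_\ell])^2\le2^{-\ell}\E[Z^2;Z\in\cB_\ell]$.
Expanding the square then yields $\E\beta_\ell^2\le6C_0^22^{-\ell}\E[Z^2;Z\in\cB_\ell]$.
By \eqref{eq:Jsplit}, $\sum_\ell T_\ell\beta_\ell^2<\infty$ almost surely.

If $N_k\in I_\ell$ and $\sigma_k\ge2B$, then smoothness, \eqref{eq:descent}, and Young's inequality give
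\[
\Phi_{N_k}(\z_k)-\Phi_{N_k}(\z_{k+1})
\ge\Big(\sigma_k-\frac B2\Big)\|\p_k\|^2-\beta_\ell\|\p_k\|
\ge\frac{\sigma_{k+1}-\sigma_k}4-\frac{\beta_\ell^2}{2\sigma_0}.
\]
Suppose that $\sigma_k\to\infty$.
Then this inequality holds at every level from some $\ell_0$ on, and for all $\ell_1\ge\ell_0$,
\[
\frac14\big(\sigma_{k(2^{\ell_1+1}-1)}-\sigma_{k(2^{\ell_0}-1)}\big)
\le\sum_{\ell=\ell_0}^{\ell_1}W_\ell(\Phi)+\frac1{2\sigma_0}\sum_{\ell\ge1}T_\ell\beta_\ell^2.
\]
By Lemma~\ref{lem:work}, the right-hand side is almost surely bounded in $\ell_1$.
Hence $\sigma_k\to\infty$ has probability zero.
The remaining assertions follow from Lemma~\ref{lem:basic} and lower semicontinuity of $\Theta_\X$.
\end{proof}

\section{Failure of Population Stationarity}\label{sec:ex}

We now construct a problem that fails whenever the series diverges.
We first show that its iterates cycle on every run with $\sigma_k\to\infty$.
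We then show that $J=\infty$ makes this happen almost surely.

\subsection{A biobjective problem on a box}

Write $\z=(u,y,x)$ and set
\[
\X:=[-1,1]\times[-2,2]\times[2,3],\qquad s:=u+y,\qquad Q:=s^2+y^2.
\]
Let $\xi=\epsilon Z$, where $Z$ has law $\nu$ and $\epsilon$ is an independent uniform sign. Define
\begin{equation}\label{pb:ex}
f_1(\z,\xi):=-\frac Q{16}+y+\xi x\Big(1-\frac u2\Big),\qquad
f_2(\z,\xi):=-\frac Q{16}-y+\xi x\Big(1+\frac u2\Big).
\end{equation}
Assumption~\ref{ass} holds with envelope $|\xi|=Z$.
The population objectives are the quadratics $-Q/16\pm y$.
For $\lambda=(\frac{1+t}2,\frac{1-t}2)^\top$ with $t\in[-1,1]$, we have $G\lambda=(-s/8,\ t-(s+y)/8,\ 0)^\top$.
Since $|s+y|\le5$ on $\X$, it follows that
\begin{equation}\label{eq:theta}
\Theta_\X(\z)\le|s|/8,\qquad\text{with equality when }|u|<1.
\end{equation}

The sample enters only through
\[
e_k:=S_{N_k}/N_k,\qquad S_N:=\xi_1+\cdots+\xi_N,
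\]
and $e_k\to0$ almost surely.
The population objectives do not depend on $x$, but the sample objectives do, so $x$ slides back and forth as $e_k$ changes sign.
Such a move lowers the two sample objectives by different amounts, and the algorithm offsets the difference by changing $y$.
This correction has the same sign whichever way $x$ moves: it lowers $y$ on the face $u=1$ and raises $y$ on the face $u=-1$.
Once $y$ has drifted far enough, the current face stops being stationary and the iterate crosses to the other one.

To make this precise, we drop the index $k$, mark the next iterate by $+$, and write $\p=(p^u,p^y,p^x)$.
By \eqref{eq:cert},
\begin{equation}\label{eq:rec}
\begin{aligned}
u^+&=\Proj_{[-1,1]}\Big(u+\frac1\sigma\Big(\frac s8+\frac{tex}2\Big)\Big),\\
y^+&=\Proj_{[-2,2]}\Big(y+\frac1\sigma\Big(\frac{s+y}8-t\Big)\Big),\\
x^+&=\Proj_{[2,3]}\Big(x-\frac e\sigma\Big(1-\frac{tu}2\Big)\Big).
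\end{aligned}
\end{equation}
Here $t$ maximizes $tD-\rho t^2/(4\sigma)$ over $[-1,1]$, where $D:=p^y-\frac e2(xp^u+up^x)$.
Thus $t=\Proj_{[-1,1]}(2\sigma D/\rho)$, which implies
\begin{equation}\label{eq:t}
tD\ge0,\qquad
D\le\frac\rho{2\sigma}\ \text{ if }t<1,\qquad
D\ge-\frac\rho{2\sigma}\ \text{ if }t>-1.
\end{equation}
All these relations are invariant under the reflection $(u,y,t)\mapsto(-u,-y,-t)$.

Put $d:=\sigma\big((p^u)^2+(p^y)^2\big)$ and $a:=-ep^x$.
Since $1-tu/2\in[\frac12,\frac32]$, we have $a=|e||p^x|$ and $\sigma|p^x|\le\frac32|e|$. Consequently,
\begin{equation}\label{eq:da}
0\le\sigma a\le\tfrac32e^2,\qquad\sigma^+-\sigma\le d+\tfrac32a.
\end{equation}

\begin{lemma}\label{lem:energy}
Every step on problem~\eqref{pb:ex} satisfies
\begin{equation}\label{eq:energy}
\frac{Q^+-Q}{16}\ge d-\frac{tua}2.
\end{equation}
Moreover, $Q>0$ implies $Q^+>0$.
\end{lemma}

\begin{proof}
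The projection inequalities for the first two lines of \eqref{eq:rec} add up to
\[
d\le\frac{sp^u+(s+y)p^y}8-t\Big(p^y-\frac{e\,x\,p^u}2\Big)
=\frac{\nabla Q^\top\p}{16}-tD+\frac{tua}2.
\]
Convexity of $Q$ and $tD\ge0$ give \eqref{eq:energy}.

Suppose that $Q^+=0$.
Then $p^u=-u$, $p^y=-y$, and neither of the first two projections is active.
Hence $t=\sigma y+(s+y)/8$ and $tex/2=-\sigma u-s/8$.
With $\alpha:=1-p^x/x\in[\frac12,\frac32]$, we have $D=-y+\alpha exu/2$, and so
\[
tD=-\sigma(y^2+\alpha u^2)-\frac{\alpha u^2+(1+\alpha)uy+2y^2}8.
\]
This form is negative definite, because $(1+\alpha)^2<8\alpha$ on $[\frac12,\frac32]$.
Thus $tD\ge0$ forces $Q=0$.
\end{proof}

\subsection{The limit cycle}

\begin{lemma}\label{lem:cycle}
Consider a run on problem~\eqref{pb:ex} with $(u_0,y_0)\ne(0,0)$, $\sum_k\rho_k<\infty$, $e_k\to0$, and $\sigma_k\to\infty$.
The set of accumulation points of $\{(u_k,y_k)\}$ is the boundary of the square $[-1,1]^2$.
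\end{lemma}

\begin{proof}
By \eqref{eq:da},
\begin{equation}\label{eq:div}
\sum_k(d_k+a_k)=\infty.
\end{equation}
If $p^y>0$, then $t<(s+y)/8<1$, and \eqref{eq:t} gives
\[
\sigma|p^y|\le\frac\rho2+\frac{|e|}2\,\sigma\big(3|p^u|+|p^x|\big).
\]
By reflection, the same bound holds if $p^y<0$.
Since $\sigma_k\|\p_k\|$ is bounded, $\sigma_kp^y_k\to0$.
Fix $\eta\in(0,1/10)$ and choose $K$ such that, for all $k\ge K$,
\[
|e_k|\le\frac\eta{24},\qquad\|\p_k\|\le\frac\eta2,\qquad
\sigma_k|p_k^y|\le\frac{\eta^2}{64},\qquad\sum_{j\ge K}\rho_j\le\sigma_0\eta.
\]
All times below are at least $K$. From \eqref{eq:rec},
\begin{equation}\label{eq:tform}
t\le\frac{s+y}8-\sigma p^y\quad\text{if }y^+>-2,
\qquad\text{with equality if }|y^+|<2.
\end{equation}

\medskip
\noindent\emph{Step 1: at some time, $|u|=1$ or $|s|\ge\eta$.}
Suppose not. Then $|u|<1$ and $|y|<1+\eta$ at all times, so the first two projections are inactive.
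Let $g:=\sqrt{\sigma d}$, which bounds both $\sigma|p^u|$ and $\sigma|p^y|$.
Both $|u|=|s-y|$ and $|s+y|$ are at most $\sqrt{2Q}$.
Hence \eqref{eq:tform} and the first line of \eqref{eq:rec} give
\[
|t|\le\frac{\sqrt{2Q}}8+g,\qquad
|s|\le8g+12|e||t|\le16g+\frac{\sqrt Q}4.
\]
Thus $s^2\le512g^2+Q/8$, and
\[
tu=\frac{2s^2-Q}8-\sigma p^yu
\le128g^2-\frac{3Q}{32}+g\sqrt{2Q}
\le144g^2-\frac Q{16}.
\]
By \eqref{eq:da}, $g^2a\le\frac32e^2d$. Substituting in \eqref{eq:energy} yields
\[
\frac{Q^+-Q}{16}\ge(1-108e^2)d+\frac{Qa}{32}\ge\frac d2+\frac{Qa}{32}.
\]
So $Q_k\ge Q_K$ for $k\ge K$, and $Q_K>0$ by Lemma~\ref{lem:energy}.
Since $Q$ is bounded on $\X$, summing contradicts \eqref{eq:div}.

\medskip
\noindent\emph{Step 2: from a point with $s\ge\eta$, the run reaches $u=1$, and meanwhile $y$ stays within $\eta$ of its starting value.}
When $s\ge\eta$, we have $s/8+tex/2\ge\eta/16$.
If also $u^+<1$, then $\sigma p^u\ge\eta/16$.
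It follows that $|p^y|\le\eta p^u/4$ and $s^+\ge s$.
Because $\sum_k1/\sigma_k=\infty$, the face $u=1$ is reached.
The steps before the last one change $y$ by at most $\eta/2$ in total, and the last step changes it by at most $\eta/2$.

\medskip
\noindent\emph{Step 3: from a point with $u=1$ and $s>\eta$, the run stays on $u=1$ until it reaches $0\le s\le\eta$, and meanwhile $y$ exceeds its starting value by at most $\eta$.}
While $u=1$ and $s>\eta$, we have $u^+=1$ and $y^+>-2$.
Then $t<1$ by \eqref{eq:tform}, and \eqref{eq:t} becomes
\[
p^y\le-\frac a2+\frac\rho{2\sigma}.
\]
This proves the bound on $y$.
If the phase lasted forever, it would also give $\sum_ka_k<\infty$.
Then \eqref{eq:energy} would give $\sum_kd_k<\infty$, contrary to \eqref{eq:div}.
So $s\le\eta$ eventually, and at the first such time $s\ge0$ because $\|\p\|\le\eta/2$.

\medskip
\noindent\emph{Step 4: from a point with $u=1$ and $|s|\le\eta$, the run reaches $s<-\eta$, and meanwhile $|y+1|\le2\eta$.}
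Let $Q_*:=\eta^2+(1-\eta)^2$ and
\[
\mathcal C:=\{(u,y):\ |u|\le1,\ |s|\le\eta,\ y<0,\ Q\ge Q_*\}.
\]
The function $s^2+(1-s)^2$ is strictly decreasing for $s\le1/2$, so the starting point lies in $\mathcal C$.
On $\mathcal C$ we have $y^2\ge(1-\eta)^2$ and $y\ge s-1$.
Hence $|y+1|\le\eta$ and $u=s-y\ge1-2\eta$.
By \eqref{eq:tform}, $t\le-(1-2\eta)/8+\eta^2/64$, and therefore $tu\le-1/16$.
Each step from $\mathcal C$ thus satisfies
\[
\frac{Q^+-Q}{16}\ge d+\frac a{32}.
\]
By \eqref{eq:div}, the run must leave $\mathcal C$.
At the first point outside $\mathcal C$ we still have $Q\ge Q_*$ and $|y+1|\le2\eta$, so $\eta<|s|\le2\eta$.
If $s>\eta$, then $s-1\le y<0$ gives $Q\le s^2+(1-s)^2<Q_*$, which is impossible.
Hence $s<-\eta$.

\medskip
\noindent\emph{Step 5: the phases repeat.}
By Steps 1 and 2 and reflection, we may assume that the run visits $u=1$.
If $s<-\eta$ there, the reflected Step 2 leads to a point with $u=-1$ and $s<0$.
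Reflecting once more if necessary, we may assume that the run visits a point with $u=1$ and $s\ge-\eta$.
Step 3 if needed, Step 4, and the reflected Step 2 then lead to $u=-1$ with $|y+1|\le3\eta$.
The reflections of these three phases lead to $u=1$ with $|y-1|\le3\eta$, and the pattern repeats forever.

Each subsequent circuit stays within $4\eta$ of the boundary of the square.
Since its steps have length at most $\eta/2$, it also passes within $4\eta$ of every boundary point.
As $\eta$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Divergence of the regularization parameter}

It remains to show that rare observations move $x$ often enough.

\begin{lemma}\label{lem:sigma}
Let the schedule be deterministic, with exact counts $T_\ell$, and suppose that $J(\nu,T)=\infty$.
Then $\sigma_k\to\infty$ almost surely on problem~\eqref{pb:ex}.
\end{lemma}

\begin{proof}
For $\ell\ge1$, define
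\[
b_\ell:=3\cdot2^\ell v_\ell,\qquad
h_\ell(r):=\min\Big\{\frac r{2^\ell},\frac{T_\ell r^2}{4^\ell}\Big\},\qquad
\mathcal E_\ell:=\{r\in\cR_\ell:\ 4b_\ell\le r\le2^\ell\},
\]
and let $J'_\ell:=2^\ell\E[h_\ell(Z);Z\in\mathcal E_\ell]\le1$.
Then
\[
0\le J_\ell-J'_\ell\le4b_\ell\,\nu(\cR_\ell)\le12v_\ell.
\]
By Lemma~\ref{lem:tail}, $\sum_{\ell\in\mathcal L}J'_\ell=\infty$, where $\mathcal L$ is either the set of even or the set of odd positive integers.

\medskip
\noindent\emph{Step 1: quiet stretches of the sample.}
For $\ell\ge1$ and $M\le2^{\ell+1}$, we claim that
\begin{equation}\label{eq:quiet}
\PP\Big(Z_1,\ldots,Z_M\notin\cR_\ell,\ \max_{N\le M}|S_N|\le b_\ell\Big)\ge\frac1{32}.
\end{equation}
Indeed, no rare value occurs with probability at least $(1-2^{-\ell})^{2^{\ell+1}}\ge1/16$.
Given this event, the samples are independent and symmetric, with variance at most $2^{\ell+1}v_\ell^2$.
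Kolmogorov's inequality bounds the conditional probability of $\max_{N\le M}|S_N|>b_\ell$ by $4/9$.

In particular, the event $\Gamma_\ell:=\{|S_{2^{\ell-1}}|\le b_\ell\}$ has probability at least $1/32$. We deduce that
\begin{equation}\label{eq:HS}
\sum_{\ell\in\mathcal L}J'_\ell\one_{\Gamma_\ell}=\infty\quad\text{almost surely}.
\end{equation}
Divergence of this series is invariant under finite permutations of the sample, so it has probability zero or one.
If the probability were zero, the ratio of its partial sums to those of $\sum_{\ell\in\mathcal L}J'_\ell$ would tend to zero almost surely.
But this ratio lies in $[0,1]$ and has mean at least $1/32$, which contradicts dominated convergence.

\medskip
\noindent\emph{Step 2: a single dominant observation.}
Let $\omega_i:=1$ if the $x$-coordinate of $\zeta_{i-1}$ is at least $5/2$, and $\omega_i:=-1$ otherwise.
For $2^{\ell-1}<i\le2^\ell$, let $A_{\ell,i}$ be the event that
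\begin{itemize}
\item $Z_i\in\mathcal E_\ell$ and $\epsilon_i=\omega_i$;
\item the samples $\xi_j$ with $2^{\ell-1}<j<2^{\ell+1}$ and $j\ne i$ all have $Z_j\notin\cR_\ell$, and their successive partial sums are at most $b_\ell$ in absolute value.
\end{itemize}
For fixed $\ell$ these events are disjoint, so
\[
Y_\ell:=\one_{\Gamma_\ell}\sum_{2^{\ell-1}<i\le2^\ell}\one_{A_{\ell,i}}h_\ell(Z_i)
\]
lies in $[0,1]$ and is $\cF_{2^{\ell+1}}$-measurable.
The variable $\omega_i$ depends only on $\xi_1,\ldots,\xi_{i-1}$, while $\epsilon_i$ is independent of $Z_i$ and of all other samples.
Together with \eqref{eq:quiet}, this gives
\[
\E[Y_\ell\mid\cF_{2^{\ell-1}}]
\ge\one_{\Gamma_\ell}\,2^{\ell-1}\cdot\frac12\cdot\frac1{32}\cdot2^{-\ell}J'_\ell
=\frac{J'_\ell\one_{\Gamma_\ell}}{128}.
\]
Consecutive elements of $\mathcal L$ differ by two.
The conditional Borel--Cantelli lemma and \eqref{eq:HS} therefore yield $\sum_{\ell\in\mathcal L}Y_\ell=\infty$ almost surely.

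\medskip
\noindent\emph{Step 3: the resulting motion.}
Consider a run on which $\sum_{\ell\in\mathcal L}Y_\ell=\infty$, and suppose that $\sigma_k\le\Sigma$ for all $k$ and some $\Sigma\ge1$.
On $\Gamma_\ell\cap A_{\ell,i}$,
\[
\omega_i\frac{S_N}N\ge\frac{Z_i-2b_\ell}{N}\ge\frac{Z_i}{2^{\ell+2}}
\qquad\text{for }i\le N<2^{\ell+1}.
\]
The iterations with $i\le N_k<2^{\ell+1}$ are consecutive, start from $\zeta_{i-1}$, and number at least $T_\ell$.
By \eqref{eq:rec}, they all move $x$ toward the same endpoint of $[2,3]$, which is initially at distance at least $1/2$.
Each of them either ends at that endpoint or moves $x$ by at least
\[
\gamma:=\frac{Z_i}{2^{\ell+3}\Sigma}\le\frac18.
\]
If the endpoint is not reached, these iterations have $\sum(p_k^x)^2\ge T_\ell\gamma^2$.
If it is reached, the moves of length at least $\gamma$ cover a distance of at least $1/2-\gamma\ge1/4$, so $\sum(p_k^x)^2\ge\gamma/4$.
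In both cases,
\[
\sum_{k:\,2^{\ell-1}<N_k<2^{\ell+1}}\|\p_k\|^2\ge\frac{Y_\ell}{64\Sigma^2}.
\]
This inequality is trivial when $Y_\ell=0$, so it holds for every $\ell$.
The index sets are disjoint for $\ell\in\mathcal L$, and hence $\sum_k\|\p_k\|^2=\infty$.
This contradicts Lemma~\ref{lem:basic}.
\end{proof}

\begin{theorem}\label{thm:nec}
Let the schedule be deterministic, with exact counts $T_\ell$, and suppose that $J(\nu,T)=\infty$.
Apply Algorithm~\ref{alg} to problem~\eqref{pb:ex} with any $\sigma_0>0$, any positive summable $\{\rho_k\}$, and any $\z_0\in\X$ with $(u_0,y_0)\ne(0,0)$.
Then almost surely $\sigma_k\to\infty$, the accumulation points of $\{(u_k,y_k)\}$ form the boundary of $[-1,1]^2$, and
\[
\limsup_{k\to\infty}\Theta_\X(\z_k)=\frac14.
\]
Moreover, almost surely $\{\z_k\}$ has uncountably many accumulation points that are not Pareto stationary.
\end{theorem}

\begin{proof}
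The first two assertions follow from Lemmas~\ref{lem:sigma} and~\ref{lem:cycle}.
By compactness, for each $u\in(-1,1)$ some point $(u,1,x)$ is an accumulation point of $\{\z_k\}$.
By \eqref{eq:theta}, its residual is $(1+u)/8>0$.
Lower semicontinuity and $u\uparrow1$ give $\limsup_k\Theta_\X(\z_k)\ge1/4$.
The reverse inequality follows from \eqref{eq:theta} and $\limsup_k|s_k|=2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nec} does not contradict the consistency theorem of \cite{LWC}, which concerns points selected for having small SAA residuals.
It shows that, when the sample grows during the run, this selection cannot be dropped under the hypotheses of that paper.
\end{remark}

\section{Sharp Conditions on the Data and the Schedule}\label{sec:sharp}

Theorems~\ref{thm:suff} and~\ref{thm:nec} together give the announced criterion.

\begin{corollary}\label{cor:iff}
Fix a law $\nu$ on $[1,\infty)$ with finite mean, a deterministic schedule, $\sigma_0>0$, and a positive summable sequence $\{\rho_k\}$.
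Then $J(\nu,T)<\infty$ if and only if, for every problem on a compact convex set that satisfies Assumption~\ref{ass} and every starting point, all accumulation points of Algorithm~\ref{alg} are almost surely Pareto stationary.
\end{corollary}

\subsection{Moment conditions}

We next translate the criterion into moments of $Z$.

\begin{theorem}\label{thm:moment}
Let $\theta:[0,\infty)\to[2,\infty)$ be nondecreasing, and put $\varphi(r):=r\log\theta(\log_2r)$ for $r\ge1$.
\begin{enumerate}[(i)]
\item Suppose that $\theta(2r)=\mathcal O(\theta(r))$ and $\min\{T_\ell,\ell\}=\mathcal O(\theta(\ell))$, where $T_\ell=\infty$ is allowed.
Then $\E\varphi(Z)<\infty$ implies $J(\nu,T)<\infty$.
\item Suppose that $\theta$ is unbounded and $\min\{T_\ell,\ell\}\ge\theta(\ell)^c$ for some $c>0$ and all large $\ell$.
For every nonnegative function $\psi$ with $\psi(r)=o(\varphi(r))$, there is a law $\nu$ with $\E[Z+\psi(Z)]<\infty$ and $J(\nu,T)=\infty$.
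\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\nu(\cR_\ell)\le2^{-\ell}$, the values $Z\le2^\ell/\ell^2$ contribute at most $\ell^{-2}$ to $J_\ell$.
The remaining values satisfy $Z\le2^\ell<\ell^2Z$.
For these, $\ell^2\le5\cdot2^{\ell/2}$ gives $\ell\le2\log_2Z+5$.
Considering the cases $T_\ell<\ell$ and $T_\ell\ge\ell$ separately, we obtain
\[
\min\{1,T_\ell Z2^{-\ell}\}
\le\min\big\{1,\min\{T_\ell,\ell\}^2Z2^{-\ell}\big\}
\le\min\{1,AZ2^{-\ell}\},
\]
where $A:=C\theta(\log_2Z)^2$ for a constant $C\ge1$.
The sum of the last expression over all $\ell$ with $2^\ell\ge Z$ is at most $3+\log_2A$.
Hence $J\le\sum_\ell\ell^{-2}+\E[Z(3+\log_2A)]<\infty$.

(ii) Put $w_j:=\theta(j)^c$.
We consider only integers $j$ so large that $4\le w_j\le j$ and $T_\ell\ge w_j$ for all $\ell\ge j$.
The numbers $\varepsilon_j:=(1+2^{-j}\psi(2^j))/\log_2w_j$ tend to zero.
Choose disjoint finite sets $\mathcal I_1,\mathcal I_2,\ldots$ of such integers with $\varepsilon_j\le2^{-i}$ on $\mathcal I_i$ and $1\le\sum_{j\in\mathcal I_i}1/j\le2$.
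Let $\mathcal I$ be their union, and define
\[
\nu(\{2^j\}):=\frac{2^{-j}}{j\log_2w_j}\qquad(j\in\mathcal I),
\]
with the remaining mass at $1$.
Then $\E[Z+\psi(Z)]\le1+\psi(1)+\sum_{j\in\mathcal I}\varepsilon_j/j<\infty$.

For $j\in\mathcal I$, we have $\tau(2^j)\le2^{-j}/j\le2^{-j}/w_j$.
Thus every $\ell$ with $j\le\ell\le j+\log_2w_j$ satisfies $\tau(2^j)\le2^{-\ell}$ and $T_\ell2^j\ge2^\ell$.
The atom at $2^j$ contributes $1/(j\log_2w_j)$ to each such $J_\ell$, and there are at least $\log_2w_j$ of them.
Therefore $J\ge\sum_{j\in\mathcal I}1/j=\infty$.
\end{proof}

We say that a condition on $\nu$ \emph{suffices} for a schedule if it guarantees that all accumulation points are almost surely Pareto stationary, for every problem satisfying Assumption~\ref{ass} and all inputs with $\sum_k\rho_k<\infty$.

\begin{corollary}\label{cor:moment}
The following statements hold.
\begin{enumerate}[(i)]
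\item The condition $\E Z<\infty$ suffices for every deterministic schedule with $\liminf_kN_{k+1}/N_k>1$, and for no deterministic schedule with $N_{k+1}/N_k\to1$.
\item The condition $\E[Z\log\log(Z+2)]<\infty$ suffices for every deterministic or adaptive schedule.
\item Let $N_k=\lceil(k+1)^\gamma\rceil$ with $\gamma>0$, or $N_k=\lceil\exp(k^\gamma)\rceil$ with $0<\gamma<1$.
If $\psi\ge0$ and $\psi(r)=o(r\log\log r)$, then $\E[Z+\psi(Z)]<\infty$ does not suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
We combine Theorem~\ref{thm:moment} with Theorems~\ref{thm:suff} and~\ref{thm:nec}.
In the first case of (i), $T_\ell$ is bounded and we take $\theta\equiv2$.
In the second, $T_\ell\to\infty$, and we take $\psi=0$ and $\theta(r)=\max\{2,\inf_{\ell\ge r}\min\{T_\ell,\ell\}\}$.
For (ii), use the upper bounds $T_\ell=\infty$ and $\theta(r)=2+r$.
The same $\theta$ works for (iii), because there $T_\ell$ is eventually at least a positive power of $\ell$.
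\end{proof}

\begin{remark}
For a concrete failure, take $N_k=k+1$ and
\[
\tau(r)=\frac1{r\log r\,(\log\log r)^2}\qquad\text{for all large }r.
\]
Then $\E Z<\infty$ and $\E[Z\log\log(Z+2)]=\infty$.
Here $T_\ell=2^\ell$, and a large value $Z$ contributes $Z$ to at least $\log_2\log Z$ of the expectations in \eqref{eq:J}.
Hence $J=\infty$.
\end{remark}

\subsection{The number of objectives and the Tikhonov parameter}

Our last result shows that, for polynomial population objectives, the failure needs both a second objective and Tikhonov parameters that approach zero.
The proof is the Lyapunov argument of \cite{Benaim,DDKL}, applied to \eqref{eq:descent}.
Let $\bar\Theta(\z):=\dist(0,\nabla\bar F(\z)+\mathcal N_\X(\z))$, which is also lower semicontinuous.

\begin{proposition}\label{prop:sard}
Let Assumption~\ref{ass} hold, and suppose that $\{\bar F(\z):\bar\Theta(\z)=0\}$ has empty interior.
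If $m=1$ or $\inf_k\rho_k>0$, then for every schedule, almost surely every accumulation point satisfies $\bar\Theta=0$ and is therefore Pareto stationary.
\end{proposition}

The hypothesis on stationary values holds when $\bar F$ is a polynomial and $\X$ is a polytope, by Sard's theorem on each face.

\begin{proof}
When $m=1$ the iterates do not depend on $\rho_k$, so in both cases we may assume that $\inf_k\rho_k>0$.
Put $\chi_k:=\sigma_k\|\p_k\|+\|\lambda_k-\bar\lambda\|$.
By \eqref{eq:cert}, $\bar\Theta(\z_{k+1})\le c_1\chi_k+\delta_k$ with $c_1:=1+B/\sigma_0+\sqrt mB$.
If $\{\sigma_k\}$ is bounded, then $\p_k\to0$ and \eqref{eq:descent} give $\chi_k\to0$, which proves the claim.

Suppose that $\sigma_k\to\infty$.
By smoothness and \eqref{eq:descent}, there is $c_2>0$ such that
\[
\bar F(\z_k)-\bar F(\z_{k+1})\ge(c_2\chi_k^2-\delta_k\chi_k)/\sigma_k
\]
for all large $k$.
Hence for each $\varepsilon>0$ there is $c>0$ such that, for all large $k$,
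\begin{equation}\label{eq:drop}
\bar\Theta(\z_{k+1})\ge\varepsilon
\quad\Longrightarrow\quad
\bar F(\z_k)-\bar F(\z_{k+1})\ge c\big(\|\p_k\|+1/\sigma_k\big).
\end{equation}
If $\bar F(\z_k)$ did not converge, it would cross some nonstationary value upward infinitely often.
Along a subsequence of these crossings, $\z_{k+1}$ would tend to a point with that value, where $\bar\Theta>0$.
This contradicts \eqref{eq:drop} by lower semicontinuity, so $\bar F(\z_k)$ converges.

Now suppose that an accumulation point $\z^*$ has $\bar\Theta(\z^*)>0$.
Choose $\varepsilon,r>0$ such that $\bar\Theta\ge\varepsilon$ at all feasible points within distance $2r$ of $\z^*$.
By \eqref{eq:drop} and $\sum_k1/\sigma_k=\infty$, the run leaves this ball after every late visit.
Since $\p_k\to0$, it travels a distance of at least $r$ inside the ball infinitely often.
Each such passage lowers $\bar F$ by at least $cr$, which contradicts the convergence of $\bar F(\z_k)$.
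\end{proof}

Keeping $\rho_k$ bounded below thus removes the cycle, at a price: the only possible limits are stationary points of the equally weighted objective.
A similar effect is known for conflict-averse gradient descent \cite{CAGrad}.

\section{Conclusion}

On compact convex sets, the series \eqref{eq:J} decides exactly when the stationarity guarantee for SAA-RMGDA extends from a fixed sample to a deterministic nested schedule.
The integrability assumption of \cite{LWC} supports geometric growth, but no deterministic schedule whose growth ratio tends to one.
An additional factor $\log\log Z$ in the moment supports every schedule, and this order is optimal for polynomial growth.

Our counterexample is nonconvex, uses active constraints, and has a variable on which only the sample objectives depend.
We do not know the exact criterion for unconstrained problems, or for problems without such a variable.

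\end{document}
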